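# A short proof of Skibinsky's bound for a random probability with N known moments

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let X be binomial (N, Θ), where Θ is random and only its first N moments are known. Skibinsky [6] proved that, under squared error loss, the minimax risk exceeds the Bayes risk by at most 2^{-N}. Section 3 proves this for every N ≥ 1 and every prior, by subtracting a multiple of one Chebyshev polynomial from the risk function of an arbitrary estimate. No minimax theorem, least favorable prior or moment space theory is used.

The remaining sections are supplements, on which that proof does not depend. Section 4 recovers Skibinsky's explicit minimax estimate. Section 5 shows by example that the base 2 in the bound is best possible. Section 6 shows that, for N ≥ 18, the difference of the two risks is at most 960(N+1)²2^{-N} times the Bayes risk.

**2. Introduction.** Fix a positive integer N. A *prior* is a probability measure P on [0, 1], taken as the distribution of Θ. An *estimate* is a function t from {0, 1, …, N} to [0, 1]. Its risk function and its risk under P are

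$$r_t(\theta)=\sum_{j=0}^N\binom Nj\theta^j(1-\theta)^{N-j}(t(j)-\theta)^2,\qquad R(t,P)=E_P\,r_t(\Theta).$$

Let 𝔐(P) be the class of priors whose first N moments agree with those of P. The Bayes risk, the minimax risk in 𝔐(P), and their difference are

$$R_N(P)=\inf_t R(t,P),\qquad V_N(P)=\inf_t\sup_{P'\in\mathfrak M(P)}R(t,P'),\qquad W_N(P)=V_N(P)-R_N(P).$$

Clearly W_N(P) ≥ 0. Theorem 3 of [6] asserts that W_N(P) ≤ 2^{-N}.

The proof in [6] first uses a minimax theorem to identify V_N(P) with the Bayes risk of a least favorable prior. It disposes of boundary moment points by a uniqueness theorem of Karlin and Shapley [3]. At interior points it compares two explicit Bayes estimates and obtains a product of two factors. One is a sum of binomial coefficients, equal to 2^N. The other is the range of the (N+1)st moment, which is at most 4^{-N} by the canonical moment formula of [5], or by [3].

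Li and Yang [4] recently used the same count, 2^N label patterns times a moment range of 4^{-N}, in a more general model. They apply it to a different quantity, the regret of one estimate against each prior's own Bayes risk. As they point out in their Remark 4.10, W_N also involves the variation of the Bayes risk over the class.

We keep this count, which is Skibinsky's. The link between the moment range and Chebyshev polynomials is also classical [3]. The simplification lies in holding the estimate fixed and letting only the prior vary. The risk is then linear, and for N ≥ 2 *every* estimate turns out to have nearly constant risk over 𝔐(P). Neither the Bayes estimate nor the minimax estimate has to be found, and there is no boundary case.

The only auxiliary fact needed is the following.

REMARK 1. By the identity cos(k+1)φ = 2 cos φ cos kφ − cos(k−1)φ, the function cos kφ, k ≥ 1, is a polynomial of degree k in cos φ with leading coefficient 2^{k−1}. Put cos φ = 2θ − 1. Then

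$$T(\theta)=\cos(N+1)\varphi$$

is a polynomial in θ of degree N+1, with leading coefficient 2^{2N+1}, and |T| ≤ 1 on [0, 1].

**3. The difference between the minimax and Bayes risks.**

THEOREM 1. *For every N ≥ 1 and every prior P, W_N(P) ≤ 2^{-N}.*

PROOF. If N = 1, the constant estimate ½ gives W_1(P) ≤ V_1(P) ≤ ¼. Let N ≥ 2, and let t be any estimate. Expanding the square,

$$r_t(\theta)=\theta^2+\sum_{j=0}^N\binom Nj\theta^j(1-\theta)^{N-j}\,[t(j)^2-2\theta\,t(j)].$$

This polynomial has degree at most N+1, and its coefficient of θ^{N+1} is

$$L(t)=-2\sum_{j=0}^N(-1)^{N-j}\binom Nj t(j).\tag{1}$$

The binomial coefficients with j of a given parity add up to 2^{N−1}, and 0 ≤ t ≤ 1. Hence |L(t)| ≤ 2^N.

The polynomial r_t − 2^{−2N−1}L(t)T has degree at most N, so it has the same expectation under P as under any P′ in 𝔐(P). Therefore

$$R(t,P')-R(t,P)=2^{-2N-1}L(t)\,(E_{P'}T-E_PT)\le 2^{-2N-1}\cdot2^N\cdot2=2^{-N}.\tag{2}$$

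Taking the supremum over P′ and then the infimum over t gives V_N(P) ≤ R_N(P) + 2^{-N}. Q.E.D.

**4. The minimax estimate.** The coefficient L(t) also yields Theorems 1 and 2 of [6], again without a minimax theorem. In this section N ≥ 1. We continue to write L(t) for the coefficient of θ^{N+1} in r_t, so that 1 must be added to the right side of (1) when N = 1.

Fix a class 𝔐 = 𝔐(P₀). It is convex and weakly compact, so d(P) = E_PΘ^{N+1} ranges over a compact interval I as P ranges over 𝔐. There are constants ξ_j and γ_j such that, for all P in 𝔐,

$$E_P\,\Theta^j(1-\Theta)^{N-j}=\xi_j,\qquad E_P\,\Theta^{j+1}(1-\Theta)^{N-j}=\gamma_j+(-1)^{N-j}d(P).$$

If some ξ_j vanishes, every prior in 𝔐 is concentrated on {0, 1} and is determined by its mean. Then 𝔐 has a single member and the minimax estimates are its Bayes estimates. They are not unique, since t(j) is arbitrary.

Otherwise, the unique Bayes estimate for a prior with d(P) = d is the posterior mean

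$$t_d(j)=[\gamma_j+(-1)^{N-j}d]/\xi_j .$$

Substitution gives L(t_d) = 2A(ν̂ − d), where

$$A=\sum_{j=0}^N\binom Nj\frac1{\xi_j},\qquad \hat\nu=\frac1A\Big[\tfrac12\mathbf 1_{\{N=1\}}-\sum_{j=0}^N(-1)^{N-j}\binom Nj\frac{\gamma_j}{\xi_j}\Big].$$

Let ν\* be the point of I nearest to ν̂.

THEOREM 2. *Suppose that all ξ_j are positive. Then t\* = t_{ν\*} is the unique minimax estimate in 𝔐. A prior P maximizes R_N over 𝔐 if and only if d(P) = ν\*, and this maximum equals the minimax risk. If I has more than one point, then t_d, d ∈ I, has constant risk over 𝔐 if and only if d = ν̂.*

PROOF. For P and P′ in 𝔐 with d(P) = d, the moments of order at most N cancel, so

$$R(t_d,P')-R(t_d,P)=2A(\hat\nu-d)(d(P')-d).\tag{3}$$

This proves the last assertion. Now take any P\* in 𝔐 with d(P\*) = ν\*. For d = ν\* the right side of (3) is never positive. Thus, for all P′ in 𝔐 and all t,

$$R_N(P')\le R(t^*,P')\le R(t^*,P^*)=R_N(P^*)\le R(t,P^*).$$

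The first inequality is strict unless d(P′) = ν\*, and the last is strict unless t = t\*. The other assertions follow. Q.E.D.

REMARK 2. Let Λ be the arcsine law, under which φ is uniform on [0, π]. Under Λ, T is orthogonal to all polynomials of degree at most N, and E_ΛT² = ½. Hence the measures (1 ± T)Λ are priors in 𝔐(Λ) with different (N+1)st moments.

Every interior point of the space of the first N moments is attained by a mixture (1−η)P + ηΛ with η > 0. At such a point, therefore, all ξ_j are positive and I has more than one point. Thus Theorem 2 covers the interior points treated in [6].

**5. An example: the base 2 is best possible.** Li and Yang [4] show that sup_P W_N(P) ≥ β^{-N}/(72√N), with β ≈ 3.583, and report numerical evidence that the true base is 2. Identity (2) leads to a proof of this.

THEOREM 3. *For N ≥ 2,*

$$\sup_P W_N(P)\ge\frac{2^{-N}\exp(-11N^{1/3})}{64(N+2)^2}.$$

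*Consequently (sup_P W_N(P))^{1/N} → ½.*

PROOF. Let P = (1−η)P₀ + ηΛ, where the prior P₀ and 0 < η ≤ ½ will be chosen below. Let t be the Bayes estimate for P. By Remark 2, the priors P′ = P ± ηTΛ belong to 𝔐(P). We have V_N(P′) ≥ R_N(P) = R(t, P) and R_N(P′) ≤ R(t, P′). By the equality in (2), one choice of sign gives

$$W_N(P')\ge R(t,P)-R(t,P')=2^{-2N-2}\eta\,|L(t)|.\tag{4}$$

It remains to make |L(t)| large.

Let M be the odd member of {N, N+1}, and put a = N^{-1/3} and g = tanh(a/2). Let P₀ give the points (1 ± g)/2 masses proportional to exp(∓a(M−N)/2). Direct calculation gives the distribution of X and the Bayes estimate under P₀:

$$P_0(X=j)=\binom Nj\frac{\cosh a(j-M/2)}{2^N\cosh^M(a/2)},\qquad t_0(j)=\frac12+\frac g2\tanh a(j-M/2).\tag{5}$$

We use the standard integral [1, formula 3.981.1]

$$\tanh ax=\frac1a\int_0^\infty w(s)\sin xs\,ds,\qquad w(s)=\frac1{\sinh(\pi s/2a)}.$$

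The binomial theorem gives

$$\sum_j(-1)^{N-j}\binom Nj e^{i(j-M/2)s}=e^{-i(M-N)s/2}\,(2i\sin(s/2))^N .$$

The imaginary part of this is ±2^N sin^M(s/2), with a sign depending only on N. Hence

$$|L(t_0)|=2^N\frac ga\,|J|,\qquad J=\int_0^\infty w(s)\sin^M(s/2)\,ds.$$

The contributions to J of successive intervals of length 2π alternate in sign, and w(s+2π) ≤ w(s)/2. So J is at least half the first contribution, and

$$J\ge\tfrac12\,w(\pi)\int_0^\pi(s/\pi)^M\,ds\ge\frac{\pi e^{-\pi^2/2a}}{N+2}.$$

Since g/a ≥ tanh ½ > 1/π, we obtain |L(t₀)| ≥ 2^N κ, where κ = e^{−π²/2a}/(N+2).

Next, t(j) is a weighted average of t₀(j) and the posterior mean under Λ. The weight of the latter is at most 2ηΛ(X=j)/P₀(X=j). By (1), (5) and the inequality cosh x ≤ exp(x²/2),

$$|L(t)-L(t_0)|\le2\sum_j\binom Nj|t(j)-t_0(j)|\le4\eta\,2^Ne^{Ma^2/8}.$$

Choose η = κe^{−Ma²/8}/8. Then |L(t)| ≥ 2^{N−1}κ, and (4) gives

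$$W_N(P')\ge 2^{-N}\kappa^2e^{-Ma^2/8}/64 .$$

Finally, π²/a + Ma²/8 ≤ 11N^{1/3}. The limit follows from this bound and Theorem 1. Q.E.D.

**6. The conjecture of Robbins.** Section 6 of [6] records Robbins' conjecture that W_N(P)/R_N(P) tends to zero uniformly in P. Joshi [2] proved it, with a rate given in [4, Remark 4.10] as O(N^{-1/2}). An exponential rate follows from (2) if we bound E_{P′}T − E_PT in terms of the risks themselves. For this we use the classical device of Bernstein and Szegő for polynomial weights [7, Section 2.6].

THEOREM 4. *For N ≥ 18 and every prior P,*

$$W_N(P)\le960\,(N+1)^2\,2^{-N}R_N(P).$$

PROOF. Put n = N+1 and fix an estimate t. As a function of φ, r_t is a nonnegative cosine polynomial of degree at most n, not identically zero. By the Fejér–Riesz theorem [7, Theorem 1.2.2], r_t = |h(e^{iφ})|² for a real polynomial h(z) = h₀ + ⋯ + h_n z^n with no zeros in |z| < 1. By Jensen's formula, log h₀² = E_Λ log r_t.

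The function u = Re(e^{−inφ}h(e^{iφ})²) is a cosine polynomial of degree n, and |u| ≤ r_t. Its coefficient of cos nφ is h₀² + h_n². Thus u − (h₀² + h_n²)T has degree at most N in θ. For P′ in 𝔐(P) it follows that

$$h_0^2\,|E_{P'}T-E_PT|\le|E_{P'}u-E_Pu|\le R(t,P')+R(t,P).\tag{6}$$

To bound h₀ from below, write 2t(j) − 1 = cos φ_j with 0 ≤ φ_j ≤ π, and let ρ = min_j |φ − φ_j|/π. By the concavity of the sine on [0, π],

$$|\theta-t(j)|=\sin\frac{\varphi+\varphi_j}2\,\Big|\sin\frac{\varphi-\varphi_j}2\Big|\ge\tfrac12\rho\sin\varphi .$$

So r_t ≥ (½ρ sin φ)². Since Λ(ρ ≤ x) ≤ 2nx, the variable ρ is stochastically at least as large as a uniform variable on [0, 1/(2n)]. Hence E_Λ log ρ ≥ −log(2en). Also E_Λ log sin φ = −log 2. Therefore h₀² ≥ (8en)^{-2}.

Combining (2), (6) and |L(t)| ≤ 2^N, we get

$$R(t,P')-R(t,P)\le\varepsilon\,[R(t,P')+R(t,P)],\qquad \varepsilon=240\,n^22^{-N}.$$

For N ≥ 18 we have ε ≤ ½, and so R(t, P′) ≤ (1 + 4ε)R(t, P). Take the supremum over P′ and then the infimum over t. Q.E.D.

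REFERENCES

[1] Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th ed. Academic Press.

[2] Joshi, V. M. (1975). On the minimax estimation of a random probability with known first N moments. *Ann. Statist.* **3** 680–687.

[3] Karlin, S. and Shapley, L. S. (1953). *Geometry of Moment Spaces*. Mem. Amer. Math. Soc. **12**.

[4] Li, X. and Yang, C. (2026). Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488.

[5] Skibinsky, M. (1967). The range of the (n+1)th moment for distributions on [0, 1]. *J. Appl. Probab.* **4** 543–552.

[6] Skibinsky, M. (1968). Minimax estimation of a random probability whose first N moments are known. *Ann. Math. Statist.* **39** 492–501.

[7] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.
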